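# A strongly polynomial algorithm for linear programs over the convex hull of a binary set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\subseteq\{0,1\}^n$ be given by a linear optimization oracle. We give a deterministic algorithm which solves $\max\{cx \mid Ax\le b,\ x\in \operatorname{conv}X\}$ exactly, for arbitrary real $A$, $b$, $c$, with a number of operations and oracle calls polynomial in the dimensions of $A$. The set $\operatorname{conv}X$ may be replaced by any rational polyhedron given by a separation oracle, in which case the bound is also polynomial in its facet complexity. The recent strongly polynomial algorithm for explicit linear programs is used as a subroutine.

## 1 Introduction

Chubanov [1] gave a strongly polynomial algorithm which either solves $Ax=b$, $\mathbf 0\le x\le\mathbf 1$, or concludes that there is no binary solution. He pointed out that this yields branch-and-bound methods whose running time does not depend on $A$ and $b$. In such methods the cube is often replaced by the convex hull of a tractable set $X$ of binary vectors, which leads to the problem

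$$\max\{cx\mid Ax\le b,\ x\in P\},\qquad P=\operatorname{conv}X. \tag{1.1}$$

Its value is the Lagrangian bound, the bound computed by column generation. We prove that (1.1) is solvable in strongly polynomial time for every $X$ given by an optimization oracle. More generally, let $P$ be a rational polyhedron of facet complexity at most $\varphi$ given by a separation oracle, and let $A$ be an $m\times n$ matrix. Then a number of operations polynomial in $m$, $n$ and $\varphi$ suffices (Theorem 5.2). The degree of the polynomial is enormous, and we make no attempt to reduce it.

Two extreme cases are known. Without the rows $Ax\le b$, this is the theorem of Frank and Tardos [5]. For $P=\mathbb R^n$ it is Smale's ninth problem, recently solved by OpenAI [11] (see also [8]). Between them, Norton, Plotkin and Tardos [10] allow a fixed number of additional rows, and the oracle algorithm of Dadush, Végh and Zambelli [3] depends on a condition number of the constraints. One cannot simply apply [11] to a list of inequalities for $P$, since already the matching polytope has no extended formulation of polynomial size [13].

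We take two ideas from [11]: a recursive search for scale factors, driven by a market of experts, and the discovery of new numerical scales by restarts. We know that work through the accounts in [2, 8, 9], and our market and its analysis follow [9, Section 3.3.1]. The search in [11] keeps one price for every variable. In (1.1) the variables are the exponentially many vertices and facets of $P$.

The new ingredient is a way to run the search on faces. A whole interval of the face lattice receives one price. A query no longer tells whether the price should rise or fall. It returns a face, which splits the interval, and we move the price in the direction favoured by the larger part. Vertices and facets wronged by this decision lie in the smaller part. We give that part its own price by passing to an extended formulation, which is discarded when the recursion returns. A dimension can be halved only $\log_2 n$ times, so the depth stays logarithmic and the formulations stay polynomial. At the bottom of the recursion we use the argument of [1] that an inequality which is almost tight at an integer point is tight there.

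Section 2 introduces the task and an elementary procedure. Section 3 gives the divide-and-conquer algorithm. Section 4 removes the dependence on the magnitudes of the data. Section 5 proves the main theorem.

## 2 Linear systems over a cone

Most of the paper concerns the system

$$Ax=\mathbf 0,\qquad ex=1,\qquad x\in K. \tag{2.1}$$

Here $K\subset\mathbb R^n$ is a pointed full-dimensional rational cone given by a separation oracle. Its dual cone $K^*$ consists of row vectors, and $e\in K^*$ is a nonzero integer vector. A known number $\varphi$ bounds the binary size of $e$ and of each inequality in some description of $K$. The matrix $A$ is real and, after deleting rows, has full row rank.

### 2.1 The model and known results

We count arithmetic operations and comparisons on real numbers, bit operations on auxiliary rational numbers, and oracle calls. In Sections 2–4, *polynomial* means bounded by a polynomial in $n$ and $\varphi$. A rational number is *short* if its size is polynomial. The oracle is called only at short points. We use three results.

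(F1) For rational polyhedra with a known bound on the facet complexity, separation and optimization are equivalent in polynomial time. From either oracle one can compute the affine hull, the lineality space and a separation oracle for the recession cone. For a pointed polyhedron one can compute an optimal vertex. For a polytope one can compute vertices spanning its affine hull, and write a rational point as a convex combination of affinely independent vertices [6, Sections 6.4 and 6.5].

(F2) An explicit linear program with real data can be solved exactly with a number of operations polynomial in its dimensions. On rational input all intermediate numbers have size polynomial in the input size [11], [8, Theorem 1].

(F3) Given $\alpha\in\mathbb Q^k$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time $v\in\mathbb Z^k$ and an integer $1\le q\le2^{k(k+1)/4}\varepsilon^{-k}$ with $\|q\alpha-v\|_\infty\le\varepsilon$ [7].

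### 2.2 Faces and the record

We identify an extreme ray of a rational cone with its primitive integer vector. A short number $H_0$ bounds the absolute values of the entries of the extreme rays of $K$ and $K^*$.

A face $F$ of $K$ is represented by a basis $J_F$ of $\operatorname{lin}F$ consisting of extreme rays of $F$, and a basis $I_F$ of $(\operatorname{lin}F)^\perp$ consisting of extreme rays of $K^*$. Let $u_F$ and $f_F$ be the sums of these bases. We write $F\wedge G=F\cap G$, and $F\vee G$ for the least face containing $F$ and $G$. Both are computable in polynomial time by (F1), applied to bounded sections of faces of $K$ and $K^*$. By (F1) we may also assume that the oracle separates by extreme rays of $K^*$.

The algorithm keeps a *record*, consisting of finite sets $I\subset K^*$ and $J\subset K$ of integer vectors. For every face $F$ that occurs, including $\{\mathbf 0\}$ and $K$, it adds $I_F$ to $I$ and $J_F$ to $J$. With $M=n^2H_0^2$, it also adds

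$$M(f_F+f_G)-f_{F\wedge G}\ \text{ to } I,\qquad M(u_F+u_G)-u_{F\vee G}\ \text{ to } J \tag{2.2}$$

whenever it computes $F\wedge G$ or $F\vee G$, respectively. The first vector is in $K^*$. Indeed, it vanishes on $F\cap G$, and on any other extreme ray $u$ of $K$ we have $(f_F+f_G)u\ge1$ and $f_{F\wedge G}u\le M$. By symmetry the second vector is in $K$.

The record defines two pointed cones

$$I^*=\{x\mid fx\ge0\ \ \forall f\in I\}\supseteq K,\qquad J^*=\{w\mid wu\ge0\ \ \forall u\in J\}\supseteq K^*.$$

By Cramer's rule there is a short number $H\ge n+1$, independent of the record, which bounds the $\ell_1$-norms of $e$, of all $f_F$, of all recorded vectors, and of the extreme rays of $I^*$ and $J^*$.

A *primal term* is a nonzero integer vector of $I^*$ with $\ell_1$-norm at most $H$. A *dual term* is such a vector of $J^*$. Terms always refer to the record at the end of the computation under discussion. A face $F$ *serves* a primal term $u$ if $u\in\operatorname{lin}F$. It serves a dual term $f$ if $f$ vanishes on $F$.

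**Proposition 2.1** *A computed face $F\wedge G$ serves a primal term if both $F$ and $G$ do, and a dual term if one of them does. A computed face $F\vee G$ serves a primal term if one of them does, and a dual term if both do.*

**Proof.** If $F$ and $G$ serve a primal term $u$, then $f_Fu=f_Gu=0$, and (2.2) gives $f_{F\wedge G}u\le0$. The vectors of $I_{F\wedge G}$ are nonnegative on $u$, so they all vanish on $u$. Thus $u\in\operatorname{lin}(F\wedge G)$. The claim on dual terms and $F\vee G$ is symmetric. The other two claims are immediate. ∎

### 2.3 Task

A *pair* consists of vectors

$$x=\sum\lambda_s u_s,\qquad w=\sum\lambda_s f_s,$$

where $Ax=\mathbf 0$ and $w$ is in the row space of $A$. Each sum has between one and $n+1$ terms, primal and dual respectively, and the *multipliers* $\lambda_s$ are positive. For a set $\Omega$ of positive numbers, the task is the following.

> Compute a list of faces such that, for every pair whose multipliers are in $\Omega$, some face in the list serves all terms of the pair.

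If $ex=1$ and $e$ is one of the dual terms, no face serves all terms. Hence, once the task is solved, every such pair has a multiplier outside $\Omega$. Section 5 shows that such a pair exists unless the record already decides (2.1).

### 2.4 Procedure for an elementary case

Let $V\subseteq(\mathbb R^n)^N$ be a subspace given by real equations, and let $\theta_1,\dots,\theta_N>0$. We need not know the $\theta_k$. It is enough that we can compare $\alpha\theta_k$ with $\theta_l$ for a given number $\alpha$. Put

$$\xi=\frac1{4H^2},\qquad \varepsilon=\frac{\xi^2}{4nNH^3}.$$

Consider the scaled subspace $\{(x_k/\theta_k)_k\mid x\in V\}$. Apply Gaussian elimination to its equations, choosing in each row a pivot of largest absolute value. After back substitution the subspace is the kernel of a matrix $C$ which contains an identity submatrix with the same number of rows and has entries of absolute value at most $2^{nN}$. Every entry has the form $\alpha\theta_k/\theta_l$ with a known $\alpha$. By bisection we find a rational matrix $\hat C$ whose entries differ from those of $C$ by at most $\varepsilon/(nN)$. Let

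$$Y=\{y\in K^N\mid \|y\|_\infty\le1,\ \|\hat Cy\|_\infty\le\varepsilon\}.$$

We optimize over $Y$ by (F1) and record in $I$ all inequalities of $K$ supplied by the oracle.

**Procedure 2.1** ELEMENTARY PROCEDURE

$X_k:=\{\mathbf 0\}$ for $k=1,\dots,N$.

**while** $\max\{f_{X_k}y_k\mid y\in Y\}\ge\xi$ for some $k$

- Let $y$ be an optimal vertex. Write each component $y_l$ as a nonnegative combination of at most $n$ extreme rays of $K$, and record these rays in $J$.
- Choose the summand $\alpha u$ of $y_k$ with the largest value $\alpha f_{X_k}u$, and set $X_k:=X_k\vee u$.

**end while**

Return $X_1,\dots,X_N$.

Each repetition increases the dimension of a face, so the time is polynomial in $n$, $\varphi$, $N$ and the number of equations.

**Proposition 2.2** *Let $x\in V$ and $w\in V^\perp$. Let each $x_k$ be a positive combination of at most $n+1$ primal terms, and each $w_k$ of at most $n+1$ dual terms. Give a term in component $k$ with multiplier $\lambda$ the weight $\lambda/\theta_k$ if it is primal, and $\lambda\theta_k$ if it is dual. Then $X_k$ serves every term in component $k$ whose weight is at least a quarter of the largest weight of its kind.*

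**Proof.** Multiply $x$ and $w$ by positive numbers so that the largest weight of each kind is $H^{-2}$. The terms in question then have weight at least $\xi$. The vectors $\tilde x=(x_k/\theta_k)_k$ and $\tilde w=(\theta_kw_k)_k$ have maximum norm at most 1.

Define $Y'$ like $Y$, with $I^*$ in place of $K$ and only the extreme rays of $K^*$ in $I$ used as inequalities. All oracle answers used in optimizing over $Y$ are correct for $Y'$ as well, and the same bound on the facet complexity applies. So the computed maxima are also maxima over $Y'$. Since $C\tilde x=\mathbf 0$, we have $\tilde x\in Y'$, and therefore $f_{X_k}\tilde x_k<\xi$ at termination. All terms contribute nonnegatively to this product. Thus a term $u$ of weight at least $\xi$ has $f_{X_k}u<1$. By integrality $f_{X_k}u=0$, so $u\in\operatorname{lin}X_k$.

Next, $\tilde w=zC$ for some $z$, and $\|z\|_\infty\le1$ because of the identity submatrix. Every $y\in Y$ has $\|Cy\|_\infty\le2\varepsilon$, so $\tilde wy\le2nN\varepsilon<\xi^2/H^3$. Consider a repetition of the loop. The chosen summand has $\alpha f_{X_k}u\ge\xi/n$, and hence $\alpha\ge\xi/H^3$. The product $\tilde wy$ is a sum of nonnegative contributions, since all rays of $y$ are recorded. If a dual term $f$ in component $k$ of weight at least $\xi$ had $fu\ge1$, we would get $\tilde wy\ge\xi^2/H^3$. So $f$ vanishes on all rays joined to $X_k$, and Proposition 2.1 applies. ∎

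## 3 Divide-and-conquer algorithm

We use the constants

$$r=10^7+1,\quad \eta=\tfrac1{40},\quad \chi=\tfrac1{32000},\quad \zeta=\tfrac1{400},\quad\kappa=\tfrac1{800},\quad \beta=\tfrac{\kappa}{100r},\quad Z=1+\tfrac{9\kappa}{20}.$$

Let $D$ be the least odd positive integer with

$$\beta^{\lfloor\log_2n\rfloor}(1+\kappa)^{(D+1)/2}Z^{-D}>2n+1. \tag{3.1}$$

Since $Z^2<1+\kappa$, we have $D=O(\log(n+1))$. So $N=(r+1)^D$ and $Q=12ND+4$ are polynomial in $n$.

### 3.1 Blocks

A *block* $B$ is given by two faces $B^-\subseteq B^+$. Its dimension is $\dim B^+-\dim B^-$, and the faces between $B^-$ and $B^+$ are the *faces of $B$*. We work with an indexed family $\mathcal B$ of blocks and a subspace $V$ of vectors $(x_B)_{B\in\mathcal B}$ with $x_B\in\operatorname{lin}B^+$. Initially there is one block, with faces $\{\mathbf 0\}$ and $K$, and $V=\ker A$.

Suppose that faces $G^1_B,\dots,G^r_B$ of each block $B$ are given. The *refinement* replaces $B$ by $r+1$ blocks. The block $B_0$ is a copy of $B$. For $i\ge1$:

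- If $\dim G^i_B-\dim B^-$ is at most half the dimension of $B$, then $B_i$ extends from $B^-$ to $G^i_B$ and is called *lower*.
- Otherwise $B_i$ extends from $G^i_B$ to $B^+$ and is called *upper*.

In both cases $B_i$ has at most half the dimension of $B$. The new subspace $V'$ is defined by $x_{B_i}\in\operatorname{lin}B_i^+$ for all $i\ge0$ and

$$x_{B_i}-x_{B_0}\in\operatorname{lin}G^i_B\ \ (B_i\text{ upper}),\qquad \Big(x_{B_0}+\sum_{B_i\text{ lower}}x_{B_i}\Big)_{B\in\mathcal B}\in V. \tag{3.2}$$

Faces $X_{B_i}$ of the new blocks are *merged* into the following face of $B$:

$$\Big(X_{B_0}\wedge\bigwedge_{B_i\text{ upper}}X_{B_i}\Big)\vee\bigvee_{B_i\text{ lower}}X_{B_i}. \tag{3.3}$$

For the analysis, fix a pair. A *slot* is one of its terms, with its multiplier, placed in a block. A primal slot of $B$ is served by $B^+$ but not by $B^-$. A dual slot is served by $B^-$ but not by $B^+$. In the initial block each term gives one slot.

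The face $G^i_B$ *captures* a slot of $B$ if it serves the slot and either the slot is primal and $B_i$ is lower, or the slot is dual and $B_i$ is upper. The *descendants* of a slot in the refinement are the following.

(a) Its *heir*. This is placed in $B_0$ if the slot is not captured, and otherwise in $B_i$ for the least $i$ such that $G^i_B$ captures it.

(b) For a primal slot which is not captured, a copy in each upper $B_i$ such that $G^i_B$ does not serve it.

(c) For any dual slot, a copy in each lower $B_i$ such that $G^i_B$ does not serve it.

These are slots of their blocks, and a slot has at most one descendant in each $B_i$. Let $x_B$ and $w_B$ be the sums of the primal and of the dual slots of $B$, taken with their multipliers.

**Proposition 3.1** *The following statements are true.*

*1) The properties $(x_B)\in V$ and $(w_B)\in V^\perp$ hold initially and are preserved by refinement.*

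*2) If faces $X_{B_i}$ serve all descendants of a slot, then (3.3) serves the slot.*

**Proof.** 1) The initial case is the definition of a pair. The primal heirs give $x_{B_0}+\sum_{\text{lower}}x_{B_i}=x_B$. For an upper block, $x_{B_0}-x_{B_i}$ consists of terms in $\operatorname{lin}G^i_B$. So (3.2) holds.

The dual heirs give $w_{B_0}+\sum_{\text{upper}}w_{B_i}=w_B$. For an upper block, $w_{B_i}$ vanishes on $G^i_B$. For a lower block, $w_{B_i}$ agrees with $w_B$ on $\operatorname{lin}G^i_B$. Hence every $y\in V'$ satisfies

$$\sum_{i=0}^r w_{B_i}y_{B_i}=w_B\Big(y_{B_0}+\sum_{B_i\text{ lower}}y_{B_i}\Big).$$

The sum over $B$ is zero by (3.2).

2) We use Proposition 2.1. A captured primal slot is served by some lower $X_{B_i}$. Any other primal slot is served by $X_{B_0}$. It is also served by every upper $X_{B_i}$, either through its copy or because $G^i_B\subseteq X_{B_i}$ serves it. A dual slot is served, through its heir, by the first bracket of (3.3). It is served by every lower $X_{B_i}$, either through its copy or because $G^i_B\supseteq X_{B_i}$ serves it. ∎

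### 3.2 Prices and the market

Let $T\subseteq\{0,\dots,L\}$. A *demand* is an integer $\sum_{l\in T}\epsilon_l2^l$ with digits $\epsilon_l\in\{-1,0,1\}$. A *gauge* consists of $T$ and a real function $\psi$ on demands such that, for any $Q$ demands,

$$\operatorname{sign}\sum_{i=1}^Q\psi(a_i)=\operatorname{sign}\sum_{i=1}^Qa_i. \tag{3.4}$$

A *price* is a number $p=\frac12\sum a_i$ with at most $6ND$ demands $a_i$. By (3.4), the value $\psi(p)=\frac12\sum\psi(a_i)$ is well defined. We require that $\alpha2^{\psi(p)}$ can be compared with $2^{\psi(p')}$ in polynomial time for any prices $p,p'$ and any given $\alpha$. The gauge *covers* $\lambda>0$ if $|\log_2\lambda-\psi(a)|\le1$ for some demand $a$. In this section the word polynomial also allows a dependence on $L$.

A call of the algorithm at depth $\ell$ has a *history* $p^0,\dots,p^\ell$ of price vectors indexed by its blocks, with $p^0=\mathbf 0$. Under refinement each $B_i$ inherits the history of $B$.

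A *bid* $b$ consists of a block $B$, a sign $h$, and the digit vector of a demand $a$. Its *surplus* at a price vector $p$ is

$$\sigma_b(p)=a-hp_B.$$

An *expert* is a tuple $E=(j,b_0,b_1,b_2)$ of an index $j\in\{0,\dots,D\}$ and three bids. It is *active* if $j\le\ell$. Every expert has the outside option, of utility 0. An active expert also has the options $b_1$ and $b_2$, of utilities $\sigma_{b_k}(p)-\sigma_{b_0}(p^j)$. Let $U_E(p)$ be the largest utility.

Given positive *wealths* $W_E$, a *market price* is the vector $p$ at a lowest vertex of the epigraph of the convex function $\Phi(p)=\sum_EW_EU_E(p)$. Such a vertex exists, because the experts with $j=0$ and zero demands make $\Phi$ coercive. Section 3.5 shows that its components are prices.

For $v\in\{-1,1\}^{\mathcal B}$, a bid with block $B$ and sign $h$ pays $hv_B$, and the outside option pays 0. The *gain* $g_E$ is the least payment among the options of largest utility at $p$. The directional derivative of $U_E$ at $p$ along $v$ is $-g_E$. So at a market price

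$$\sum_EW_Eg_E\le0\quad\text{for every } v. \tag{3.5}$$

An expert of a refinement *extends* $E$ if it arises by replacing the block $B$ of each bid by one of $B_0,\dots,B_r$. There are $(r+1)^3$ extensions.

### 3.3 The algorithm

**Algorithm 3.1** D&C ALGORITHM

**Input:** $\mathcal B$, $V$, a history $p^0,\dots,p^\ell$, and wealths $W$.

**Output:** A face $X^j_B$ of $B$ for all $B\in\mathcal B$ and $0\le j\le\ell$, and new wealths.

**1. if** $\ell=D$ **then**

- Let $z_B$ be the median of $p^1_B,\dots,p^D_B$.
- Obtain faces $X_B$ from the ELEMENTARY PROCEDURE for $V$ and $\theta_B=2^{\psi(z_B)}$.
- Set $X^j_B:=B^+$ if $p^j_B<z_B$, set $X^j_B:=B^-$ if $p^j_B>z_B$, and set $X^j_B:=(X_B\vee B^-)\wedge B^+$ otherwise.
- Return these faces and $W$.

**2.** Set $W^0:=W$, and $G^i_B:=B^-$ for all $i$ and $B$.

**3. for** $i=1,\dots,r$

- Let $p^{\ell+1}$ be a market price for $W^{i-1}$.
- Refine $\mathcal B$ and $V$ by the current faces $G^1,\dots,G^r$. Divide $\chi W^{i-1}_E$ equally among the extensions of $E$. Call the algorithm with these data and the history $p^0,\dots,p^{\ell+1}$.
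- Merge the returned faces by (3.3) into $X^{j,i}_B$, for $0\le j\le\ell+1$. Let $R_E$ be the total wealth returned for the extensions of $E$.
- Set $G^i_B:=X^{\ell+1,i}_B$. Set $v_B:=-1$ if this face defines a lower block, and $v_B:=1$ otherwise.
- Set $W^i_E:=(1-\chi)(1+\eta g_E)W^{i-1}_E+R_E$, with the gains for $p^{\ell+1}$ and $v$.

**4.** Return the wealths $\frac1r\sum_{i=1}^rW^i$ and the faces

$$X^j_B:=\bigvee_{S\subseteq\{1,\dots,r\},\ |S|=(r+1)/2}\ \ \bigwedge_{i\in S}X^{j,i}_B.$$

A repetition of step 3 is called a *probe*. The initial faces $B^-$ of step 2 capture nothing, so only $G^1,\dots,G^{i-1}$ matter in probe $i$. By (3.5) and induction, no call returns more total wealth than it receives. By Proposition 2.1, $X^j_B$ serves every slot which is served by a majority of the faces $X^{j,i}_B$.

### 3.4 Correctness

Fix a complete computation and a pair whose multipliers are covered by the gauge. Give each term a digit vector whose demand $a_s$ satisfies $|\log_2\lambda_s-\psi(a_s)|\le1$. Give it the sign $h_s=1$ if it is primal and $h_s=-1$ if it is dual. Every slot $s$ now determines a bid and has a surplus $\sigma_s$. Its descendants have the same surpluses at all vectors of the history.

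A call is *correct at $t$* if, for all $j\le\ell$, the face $X^j_B$ serves every slot $s$ of $B$ with $\sigma_s(p^j)\ge t$.

A *state* of a call consists of a probability distribution $\mu$ on its slots, an index $j\le\ell$, and a slot $s_0$ called the pivot. Its *threshold* is $t=\sigma_{s_0}(p^j)$. Let $k(s)$ be the number of indices $1\le i\le\ell$ with $\sigma_s(p^i)>t$. Let $\gamma(s)$ be the number of refinements in which the ancestry of $s$ entered a block other than $B_0$. A block containing a slot has positive dimension, so

$$\gamma(s)\le\lfloor\log_2n\rfloor.$$

The state is *admissible* if every slot satisfies

$$\mu(s)\ge\frac{\beta^{\gamma(s)}(1+\kappa)^{k(s)}}{(2n+2)\,Z^{\ell}}\,\omega,\qquad \omega=1+\frac1{2n+1}\ \text{ if the pair has at most $2n+1$ terms.}$$

The pairs we need in Section 5 have at most $n$ primal terms. We therefore impose this restriction on pairs from now on, also in the task, and the condition reads

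$$\mu(s)\ge\frac{\beta^{\gamma(s)}(1+\kappa)^{k(s)}}{(2n+1)\,Z^{\ell}}. \tag{3.6}$$

**Lemma 3.1** *A call at depth $D$ is correct at the threshold of every admissible state.*

**Proof.** If $\sigma_s(z)>t$, then $k(s)\ge(D+1)/2$, and (3.1) and (3.6) give $\mu(s)>1$. So all surpluses at $z$ are at most $t$.

Let $s$ be a slot of $B$ with $\sigma_s(p^j)\ge t$. If $p^j_B<z_B$, then $s$ is primal, since a dual slot would have $\sigma_s(z)>t$. So $B^+$ serves it. The case $p^j_B>z_B$ is symmetric.

If $p^j_B=z_B$, then $s$ has the largest surplus at $z$. By (3.4), it also maximizes $\psi(a_s)-h_s\psi(z_B)$ over all slots. This number differs by at most 1 from the logarithm of its weight in Proposition 2.2. By that proposition and Proposition 3.1, $X_B$ serves $s$. By Proposition 2.1, so does $(X_B\vee B^-)\wedge B^+$. ∎

Now consider a call at depth $\ell<D$ with an admissible state. We construct states for its recursive calls. Let $i^*$ be the least $i$ such that $G^1,\dots,G^i$ together capture slots of mass at least $\zeta$. Put $i^*=r+1$ if there is no such $i$. Probe $i$, with market price $p$, is *heavy* if

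$$i\le i^*\quad\text{and}\quad\mu\{s\mid\sigma_s(p)>t\}>\tfrac25.$$

If the probe is not heavy, the child keeps the index $j$ and takes the heir of $s_0$ as its pivot. Its threshold is $t'=t$.

If the probe is heavy, arrange the slots in $[0,1)$ as consecutive intervals of lengths $\mu(s)$, in order of decreasing surplus at $p$. Choose a uniformly random point of $[\frac13,\frac25)$. The child takes the index $\ell+1$, and its pivot is the heir of the slot containing the point. A slot $s$ is chosen with probability at most $15\mu(s)$, and the new threshold satisfies

$$t'>t,\qquad\mu\{\sigma_s(p)\ge t'\}\ge\tfrac13,\qquad\mu\{\sigma_s(p)>t'\}\le\tfrac25. \tag{3.7}$$

In both cases give each descendant of $s$ the mass $\mu(s)/Z$. Multiply it by $1+\kappa$ if $\sigma_s(p)>t'$, and by $\beta$ if the descendant is not in $B_0$. For $i\le i^*$ the total mass is at most

$$(1+\tfrac25\kappa)(1+r\beta)/Z\le1.$$

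For $i>i^*$ the captured slots have no descendant in $B_0$, so the total is at most

$$(1+\kappa)(1-\zeta+r\beta)/Z\le1.$$

Distribute the missing mass over the heirs in proportion to $\mu$. This defines a distribution $\mu'$. The child's state is admissible because $t'\ge t$. Moreover,

$$\text{the descendants of $s$ have total mass at most }3\mu(s). \tag{3.8}$$

To a state we attach a measure on experts. Let $\nu$ be the law of $(j,s_0,s_1,s_2)$, where $s_1,s_2$ are drawn independently from $\mu$. Let $\nu_q$ be the law of $(q,s,s_1,s_2)$, where all three slots are drawn independently from $\mu$. Put

$$\pi=\nu+\sum_{q=\ell+1}^D2^{\ell-q}\nu_q.$$

The total mass of $\pi$ is at most 2, and the experts in the sum are inactive. Let $\rho_E$ be the ratio of the wealth returned by the call to the wealth it received. Put

$$\Lambda_E=\ln(1+\chi'\rho_E),\qquad\chi'=\frac{\chi}{2(r+1)^3}.$$

**Lemma 3.2** *If a call is not correct at the threshold of an admissible state, then $\sum_E\pi(E)\Lambda_E\ge270$.*

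**Proof.** We use downward induction on the depth. By Lemma 3.1 we may assume $\ell<D$. For probe $i$ define

$$\Lambda^i_E=\ln\Big(1+\frac{R_E}{2W^{i-1}_E}\Big),\qquad P_i=\sum_E\pi(E)\Lambda^i_E\ge0,\qquad \Gamma_i=\sum_E\nu(E)\ln(1+\eta g_E)\ge-2\eta.$$

Call the probe *rich* if $P_i\ge1$.

*If a probe is not rich, its child is correct at $t'$ for some choice of the pivot.* Primes refer to the child. If $E'$ extends $E$, then $\Lambda'_{E'}\le\Lambda^i_E$. Project the measure $\pi'$ to the experts of the parent. By (3.8), the part $\nu'_q$ projects to at most $27\nu_q$, and its coefficient is twice that in $\pi$. In a probe which is not heavy, $\nu'$ projects to at most $9\nu$. In a heavy probe, its expected projection is at most $15\cdot9\,\nu_{\ell+1}$, and $\nu_{\ell+1}$ has the coefficient $\frac12$ in $\pi$. So the expected projection of $\pi'$ is at most $270\pi$. For some pivot we therefore have

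$$\sum_{E'}\pi'(E')\Lambda'_{E'}\le270P_i<270,$$

and the induction hypothesis proves the claim. By Proposition 3.1, $X^{j,i}_B$ then serves all slots of $B$ with $\sigma_s(p^j)\ge t'$, for every $j\le\ell+1$.

*Gains.* Let $i<i^*$, and suppose that probe $i$ is not rich. Its faces $G^i$ serve all slots with $\sigma_s(p)\ge t'$. Such a slot pays 1 unless $G^i$ captures it, and the captured slots have mass less than $\zeta$. The experts drawn from $\nu$ have the utilities $\sigma_{s_1}(p)-t$, $\sigma_{s_2}(p)-t$ and 0.

If the probe is not heavy, then $g_E\ge0$ unless $s_1$ or $s_2$ is captured. Hence

$$\Gamma_i\ge-4\zeta\eta=-\eta/100.$$

If it is heavy, then by (3.7) one of $s_1,s_2$ has surplus at least $t'>t$ with probability at least $5/9$. So $g_E=1$ with probability at least $5/9-2\zeta$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, we get

$$\Gamma_i\ge\eta(\tfrac19-4\zeta)-\eta^2\ge7\eta/100.$$

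*Counting.* Since the call is not correct at $t$, more than $r/2$ probes are heavy or rich. We claim that

$$\sum_{i=1}^{k}(\Gamma_i+P_i)\ge\frac r{4000}-1\quad\text{for some } 1\le k\le r. \tag{3.9}$$

If at least $r/4$ probes are rich, take $k=r$. The sum is then at least $r/4-2\eta r=r/5$. Otherwise more than $r/4-1$ probes with $i<i^*$ are heavy and not rich. Take $k=i^*-1$. Each summand is at least $-\eta/100$, so the sum is at least $\frac{8\eta}{100}(\frac r4-1)-\frac{\eta r}{100}$. This proves (3.9).

Finally, $(1-\chi)(1+\eta g_E)\le2$ implies

$$\ln(W^i_E/W^{i-1}_E)\ge-2\chi+\ln(1+\eta g_E)+\Lambda^i_E.$$

By step 4 we have $\rho_E\ge W^k_E/(rW^0_E)$. Inactive experts have zero gain. Summing with the measure $\pi$ and using (3.9), we obtain

$$\sum_E\pi(E)\Lambda_E\ge-2\ln\frac r{\chi'}-4\chi r+\frac r{4000}-1\ge\frac r{8000}-153>270.$$

∎

### 3.5 Running time

**Proposition 3.2** *The components of all market prices are prices. The wealths can be maintained, and the market prices computed, in polynomial time, over polynomially many calls at depth 0 which start from wealth 1 for each expert and pass on a fixed rational share of the current wealths.*

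**Proof.** At a vertex of the epigraph, the ties between options of largest utility determine $p$. Otherwise $\Phi$ would be affine on a segment with midpoint $p$. A tie has one of the forms

$$\pm p_B\pm p_{B'}=a_1-a_2,\qquad \pm p_B=a_k-a_0\pm p^j_{B'}.$$

Choose $|\mathcal B|\le N$ independent ties, and regard those of the first form as edges between blocks. Each connected component has a spanning tree and one further tie, which fixes $p_B$ or $2p_B$ for one block of the component. Substituting along the tree shows that every $2p_B$ is a sum of at most $6N$ demands and at most one number $\pm2p^j_{B'}$. By induction, each $2p^\ell_B$ is a sum of at most $6N\ell$ demands.

There are at most $r^{D+1}$ probes below a call at depth 0. Fix the index of an expert and the blocks and signs of its bids, for which there are polynomially many choices. Its gains depend on its demands only through comparisons of $a_1-a_2$, $a_1-a_0$ and $a_2-a_0$ with numbers $\pm p\pm p'$, where $p,p'$ are prices used so far. These numbers cut the line into polynomially many points and open intervals. A *cell* prescribes one such piece for each of the three differences. Passing to extensions does not change demands. So all wealths are constant on cells, and we store one number per cell. These numbers are bounded by the initial total wealth. They have a common denominator which grows by a bounded factor in each probe, so they are short.

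A cell is described by at most six inequalities in $a_0,a_1,a_2$ with coefficients $0,\pm1$. We can count the triples of digit vectors in it, and sum each $a_k$ over them, by dynamic programming over the binary positions, remembering only the bounded carries of the six inequalities. Given a rational $p$, subdivide the cells so that the best options at $p$ are constant on each. The counts and sums then give $\Phi(p)$ and an affine piece of $\Phi$ attaining it. All pieces have short coefficients. We thus have a separation oracle for the epigraph, and (F1) finds a lowest vertex. ∎

**Theorem 3.1** *Given a gauge, the task of Section 2.3, for pairs with at most $n$ primal terms and the set of covered numbers, can be solved in time polynomial in $n$, $\varphi$ and $L$.*

**Proof.** At depth 0 there are $\mathcal E=(D+1)(2\cdot3^{|T|})^3$ experts. Give each the wealth 1. Repeat the following $\lceil\log_2\mathcal E\rceil$ times. Call the D&C ALGORITHM with the initial block, the history $p^0$ and half of each wealth. Add the returned wealths to the retained halves, and put the face $X^0$ on the list. The time is polynomial by Proposition 3.2 and Section 2.4.

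Fix a pair with covered multipliers. Take $\mu$ uniform, $j=0$, and a pivot of least demand. This state is admissible, and a call which is correct at its threshold returns a face serving all terms.

Suppose that no call is correct. Each repetition multiplies $W_E$ by $(1+\rho_E)/2\ge\exp(\Lambda_E)/2$. By Lemma 3.2 it increases $\sum\pi(E)\ln W_E$ by at least $270-2\ln2$. But this sum starts at 0 and never exceeds $2\ln\mathcal E$, because the total wealth is at most $\mathcal E$. This is a contradiction. ∎

## 4 Parametrization of the multipliers

A multiplier may be arbitrarily large or small, so no gauge fixed in advance covers all that we need. We build gauges from multipliers already met. For a list $\Gamma=(\gamma_1,\dots,\gamma_k)$ of positive numbers, call $\lambda$ *dependent on $\Gamma$* if

$$\Big|\log_2\lambda-\sum_ic_i\log_2\gamma_i\Big|\le1\quad\text{for some } c\in\{-1,0,1\}^k.$$

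### 4.1 Construction of a gauge

The next lemma applies the decomposition of Frank and Tardos [5] to logarithms. No logarithm or root is computed.

**Lemma 4.1** *A gauge covering all numbers dependent on $\Gamma$ can be constructed in time polynomial in $n$ and $k$. Its parameter $L$ and the time for its comparisons are also polynomial in $n$ and $k$.*

**Proof.** Let $g=(\log_2\gamma_i)_i$. The sign of a short rational linear form in $g$ is found by clearing denominators and comparing a product of powers of the $\gamma_i$ with 1, using repeated squaring.

Put $Q'=8Qk$ and start with $g'=g$. While $g'\ne\mathbf 0$, approximate $g'/\|g'\|_\infty$ by bisection to polynomially many bits. Then (F3) gives a short positive integer $q$ and an integer vector $v$ such that, for $\omega=\|g'\|_\infty/q$,

$$\|g'-\omega v\|_\infty\le\omega/Q'.$$

Replace $g'$ by $g'-\omega v$. We have $\|v\|_\infty=q$. Zero components of $g'$ remain zero, and a component of largest absolute value becomes zero. After $d\le k$ steps,

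$$g=\sum_{i=1}^d\omega_iv_i,\qquad \|v_i\|_\infty\,\omega_i\le\omega_{i-1}/Q'\quad(i\ge2), \tag{4.1}$$

where each $\omega_i>0$ is a short rational linear form in $g$.

Let $l_i$ be the least integer with $2^{l_i}>k\|v_i\|_\infty$. Let $L_0$ be the least integer with $2^{L_0}>4Q\,2^{l_i}$ for all $i$. Put

$$T=\{(d-i)L_0+l\mid1\le i\le d,\ 0\le l<l_i\}.$$

The demands are exactly the numbers $a=\sum_i\delta_i2^{(d-i)L_0}$ with integers $|\delta_i|<2^{l_i}$. Define $\psi(a)=\sum_i\delta_i\omega_i$.

In a sum of at most $Q$ demands we have $|\delta_i|<Q2^{l_i}$. So the $\delta_i$ can be read off from the sum, and its sign is that of the first nonzero $\delta_i$. By (4.1), $|\delta_j|\omega_j\le\omega_{j-1}/4$ and $\omega_j\le\omega_{j-1}/2$. Hence $\sum_{j>i}|\delta_j|\omega_j\le\omega_i/2$, and $\sum\delta_i\omega_i$ has the same sign. This proves (3.4).

For a price $p$, the number $\psi(p)$ is a known short linear form in $g$. A comparison of $\alpha2^{\psi(p)}$ with $2^{\psi(p')}$, for $\alpha>0$, is thus a sign test as above, with $\alpha$ added to the list. Finally, for $c\in\{-1,0,1\}^k$, the choice $\delta_i=cv_i$ gives a demand with $\psi(a)=cg$. ∎

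### 4.2 The number of independent multipliers

The following count is of the kind used in [11] for subdeterminants. Its last step is Goemans' argument on geometrically decreasing sums (see [12]).

**Lemma 4.2** *Let each of the positive numbers $\gamma_1,\dots,\gamma_R$ be a quotient of values of two integer polynomials in the entries of $A$. Let these polynomials have degree at most $n$ and sum of absolute coefficients at most $U$. If no $\gamma_i$ is dependent on its predecessors, then $R$ is bounded by a polynomial in $n$ and $\log U$.*

**Proof.** Consider the $2^R$ products of subsets of the $\gamma_i$. Any two differ by a factor greater than 2, as is seen from the last index at which the subsets differ. Multiply all products by the absolute value of the product of all denominators. We obtain $2^R$ positive values of integer polynomials of degree at most $nR$, with coefficients at most $U^R$ in absolute value.

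Each of these values exceeds the sum of the smaller ones. So their $2^{2^R}$ subset sums are distinct. Each subset sum is the value of an integer polynomial with at most $(nR+1)^{n^2}$ monomials and coefficients at most $2^RU^R$ in absolute value. Counting such polynomials gives

$$2^R\le(nR+1)^{n^2}(R+R\log_2U+2),$$

which implies the claim. ∎

## 5 Polynomial algorithm

The algorithm alternates between the task and two explicit systems, one more restrictive and one less restrictive than (2.1).

**Algorithm 5.1** CONE ALGORITHM

**Input:** The system (2.1).

**Output:** A solution, or the decision that there is none.

Set $\Gamma:=(2)$. Record the faces $\{\mathbf 0\}$ and $K$.

**repeat**

1. Construct a gauge for $\Gamma$ by Lemma 4.1. Solve the task by Theorem 3.1, extending the record.
2. **if** $Ax=\mathbf 0$, $ex=1$ has a solution in $\operatorname{cone}J$ **then** return it. Otherwise find a vertex $y$ of $\{y\mid yAu\ge eu\ \ \forall u\in J\}$.
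3. **if** $Ax=\mathbf 0$, $ex=1$ has no solution in $I^*$ **then** return "NO SOLUTIONS." Otherwise find a vertex $x$ of this system.
4. Write $x$ and $yA-e$ as positive combinations of linearly independent extreme rays of $I^*$ and $J^*$, respectively. Append all coefficients to $\Gamma$.

The polyhedron in step 2 is nonempty by Farkas' lemma. It is pointed because $J$ spans $\mathbb R^n$ and $A$ has full row rank. The explicit systems are solved by (F2). Vertices and the combinations of step 4 are obtained by the usual Carathéodory procedure, which moves to a smaller face at most $n$ times.

**Theorem 5.1** *The* CONE ALGORITHM *solves (2.1) with a number of operations and oracle calls polynomial in $n$ and $\varphi$. For an integer matrix $A$ it can be implemented so that all numbers have size polynomial in $n$, $\varphi$ and the size of $A$.*

**Proof.** The answers are correct because $\operatorname{cone}J\subseteq K\subseteq I^*$.

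Suppose that a repetition reaches step 4. The vectors $x$ and $w=yA=e+(yA-e)$ form a pair with at most $n$ primal terms, in which $e$ is a dual term with multiplier 1. A face serving all terms would contain $x$ in its linear hull while $e$ vanishes on it. This contradicts $ex=1$. By Theorem 3.1 some multiplier is not covered. So one of the appended numbers is not dependent on the old list $\Gamma$.

By Cramer's rule, every appended number is a quotient as in Lemma 4.2, with a short bound $U$ which is the same for all repetitions. Choosing one independent number from each repetition, we see that there are polynomially many repetitions. Each appends at most $2n$ numbers. Hence $\Gamma$, $L$ and the record remain polynomial, and so does the running time.

Now let $A$ be integer. The numbers in (F2) and in Gaussian elimination [4] have polynomial size. So do those in the Carathéodory procedure, where each step multiplies a common denominator by an integer of polynomial size. Only the powers in the sign tests of Lemma 4.1 can be too large. Their exponents have at most $\Delta$ bits, for a polynomial $\Delta$ in $n$ and $\varphi$ known in advance.

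By repeated squaring, look for the least $j\le\Delta$ such that all entries of $A$ are less than $2^{2^j}$ in absolute value. If there is none, the size of $A$ is at least $2^\Delta$, and the powers have size polynomial in the input size.

If there is one, use instead the gauge $T=\{0,\dots,L\}$, $\psi(a)=a$, with the least $L$ such that $2^L\ge\log_2U+n2^j$. Every multiplier in step 4 would be a quotient of nonzero integers of absolute value at most $U2^{n2^j}$, and hence covered. So the first repetition ends before step 4. Here $L$ is polynomial in $n$ and $\varphi$, and all prices are bounded in absolute value by a polynomial in the input size. Thus the numbers $2^{2p}$ needed for the comparisons have polynomial size. ∎

**Theorem 5.2** *Let $P\subseteq\mathbb R^n$ be a rational polyhedron given by a separation oracle and a bound $\varphi$ on its facet complexity. Let $A\in\mathbb R^{m\times n}$, $b$ and $c$ be arbitrary. There is a deterministic algorithm which finds an optimal solution of*

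$$\max\{cx\mid Ax\le b,\ x\in P\}$$

*and optimal multipliers for the rows $Ax\le b$, or decides that the problem is infeasible or unbounded. The number of operations and oracle calls is polynomial in $m$, $n$ and $\varphi$. For integer $A$, $b$, $c$, all numbers have size polynomial in $\varphi$ and the input size.*

**Proof.** First consider a system $A'x=b'$, $x\in P'$, where $A'$ and $b'$ are real and $P'$ is a nonempty rational polyhedron given by an oracle. Let $K_0$ be the closed cone generated by $P'\times\{1\}$. By (F1) we can separate over $K_0$ and compute its lineality space and linear hull. The intersection of $K_0$ with the orthogonal complement of its lineality space is pointed, and it is full-dimensional in a short basis of its own linear hull. Write each lineality coordinate as a difference of two nonnegative variables. This exhibits $K_0$ as the image of a pointed full-dimensional cone $K$ under a short rational matrix. Let $e$ be an integer positive multiple of the last coordinate of the image. Up to scaling, the system becomes (2.1), and Theorem 5.1 applies.

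Using slack variables, we can thus decide whether the given problem is feasible. Suppose that it is. The cone

$$P^\circ=\{(d,\delta)\mid dx\le\delta\ \ \forall x\in P\}$$

has polynomial facet complexity, and separation over it is optimization over $P$. Consider the system

$$x\in P,\quad(d,\delta)\in P^\circ,\quad y\ge\mathbf 0,\quad Ax\le b,\quad d=c-yA,\quad cx=yb+\delta.$$

With slack variables it has the form treated above. By linear programming duality it is solvable if and only if the maximum is finite, and its solutions give optimal $x$ and $y$. ∎

**Corollary 5.1** *Let $X\subseteq\{0,1\}^n$ be nonempty and given by an oracle which maximizes rational linear functions over $X$. Then (1.1) is solvable in strongly polynomial oracle time. Within the same bound one can find either a convex combination of at most $n+1$ points of $X$ satisfying $Ax=b$, or a vector $y$ with $yAx<yb$ for all $x\in X$.*

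**Proof.** The facet complexity of $\operatorname{conv}X$ is polynomial in $n$, and (F1) provides separation. So Theorem 5.2 applies.

If $Ax=b$ has a solution in $P=\operatorname{conv}X$, step 2 of the CONE ALGORITHM gives it as a convex combination of short points of $P$. Decompose these into vertices by (F1), and reduce the number of vertices by Carathéodory's procedure. Otherwise the system $(d,\delta)\in P^\circ$, $d=yA$, $\delta=yb-1$ is solvable, and Theorem 5.2 finds $y$. ∎

**Corollary 5.2** *Let $X\subseteq\{0,1\}^m$ and $X'\subseteq\{0,1\}^n$ be nonempty and given by optimization oracles, and let $A$ be a real $m\times n$ matrix. Optimal mixed strategies of the zero-sum game with strategy sets $X$, $X'$ and payoff $x^TAx'$ can be found in strongly polynomial oracle time.*

**Proof.** The maximizing player minimizes $\delta$ subject to $x\in\operatorname{conv}X$, $(d,\delta)\in(\operatorname{conv}X')^\circ$ and $d=-x^TA$. Solve this by Theorem 5.2, and decompose $x$ by Corollary 5.1. The other player is treated symmetrically. ∎

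Fixing binary variables restricts $\operatorname{conv}X$ to a face, over which the same oracle can optimize. So in a branch-and-bound algorithm for $\max\{cx\mid Ax\le b,\ x\in X\}$, the exact Lagrangian bound of every node can be computed with a number of operations independent of the entries of $A$, $b$ and $c$. This extends the observation of [1] from the cube to every binary set given by an optimization oracle.

## References

[1] Chubanov, S. 2012. A strongly polynomial algorithm for linear systems having a binary solution. *Mathematical Programming* **134**, 533-570.

[2] Comin, C. 2026. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645.

[3] Dadush, D., Végh, L. A., and Zambelli, G. 2026. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820.

[4] Edmonds, J. 1967. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* **71 B**, 241-245.

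[5] Frank, A., and Tardos, É. 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* **7**, 49-65.

[6] Grötschel, M., Lovász, L., and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization.* Springer.

[7] Lenstra, A. K., Lenstra, H. W., and Lovász, L. 1982. Factoring polynomials with rational coefficients. *Math. Ann.* **261**, 515-534.

[8] Li, Y., Tang, J., and Fang, C. 2026. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390.

[9] Lu, T., Xiao, H., and Fang, Q. 2026. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463.

[10] Norton, C. H., Plotkin, S. A., and Tardos, É. 1992. Using separation algorithms in fixed dimension. *J. Algorithms* **13**, 79-98.

[11] OpenAI. 2026. Preprint giving a strongly polynomial algorithm for linear programming, as described in [2, 8, 9].

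[12] Radzik, T. 1998. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, Vol. 1, Kluwer, 429-478.

[13] Rothvoss, T. 2017. The matching polytope has exponential extension complexity. *J. ACM* **64**, Article 41.
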